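# Exact Efficiency Bounds for Empirical Localization under Model Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical localization estimates a discrete model from its unnormalized values at the observed states. It is known to be asymptotically efficient on a fixed sample space. We let the sample space grow with the sample size $n$, and we let the model be wrong by a small relative error $\delta$ at each state. The Cramér–Rao bound is then replaced by an infinite sequence of explicit bounds. When the expected counts stay bounded away from zero, the $k$-th bound applies for $n^{-1/(2k)}\ll\delta\ll n^{-1/(2k+2)}$. We construct a localized estimator that attains this bound and prove that no localized estimator improves on it. The result extends to sample spaces much larger than the sample. If every state has expected count at least $L$, with $1\ll L\ll\log n$, full efficiency is attainable up to the error $\delta=n^{-1/((2e+o(1))L)}$, and the constant $2e$ is sharp.

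**Keywords:** Unnormalized model · Asymptotic efficiency · Misspecification · Charlier polynomials

## 1 Introduction

This paper concerns parameter estimation for discrete models that are specified up to a normalization constant. The maximum likelihood estimator (MLE) attains the Cramér–Rao bound, but it requires a sum over the whole sample space. For a Boltzmann machine on $\{+1,-1\}^d$, this sum has $2^d$ terms. Contrastive divergence [5] replaces it by short Markov chains, [6] compares neighboring states, and [4] uses auxiliary examples.

Empirical localization evaluates the model only at the states that occur in the data. [11] introduced an efficient estimator of this kind, and [9] extended its efficiency to localizations defined by generalized means. [10] obtained efficient or robust estimators from deformed Bregman divergences. [12] gave a general framework based on density ratios, and showed that one of its estimators behaves like the MLE even if the model is misspecified. All of these results fix the distribution and let $n\to\infty$, so that each state is eventually observed many times. They do not describe the situation that motivates localization, in which many states remain unobserved.

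In this paper, we find the exact accuracy of localized estimation in that situation, allowing the model a relative error $\delta\to0$. Let $\lambda_x$ be the expected count of the state $x$, let $s$ be the score, and let $I$ be the Fisher information. For expected counts bounded away from zero and $n^{-1/(2k)}\ll\delta\ll n^{-1/(2k+2)}$, the optimal asymptotic covariance is

$$
I^{-1}+I^{-1}\,\mathrm E\!\left[\frac{\lambda_x}{\sum_{j>k}\lambda_x^j/j!}\,s(x)s(x)^T\right]I^{-1}. \tag{1}
$$

Proposition 1 constructs an estimator with this covariance, and Proposition 2 proves the matching minimax lower bound. Both also apply, with a slower rate, when the expected counts tend to zero. On a fixed finite space the second term of (1) vanishes, which recovers the efficiency obtained in [9, 11]. Proposition 3 finds the largest model error that is compatible with full efficiency.

Several ideas come from earlier work. The closest is [2], which estimates a sum from samples whose distribution is pointwise close to a *known* one. It reduces the bias to any power of $\delta$ by counting collisions, and it studies the order of the required sample size. Here the nominal distribution is unknown and we need exact constants, which requires different weights. Orthogonality to higher derivatives in a nuisance parameter appears in [13] and [7]. Our lower bounds use moment matching for Poisson mixtures, as [14] does for support size.

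## 2 Settings

Let $\mathcal X$ be a finite set and write $\langle f\rangle=\sum_{x\in\mathcal X}f(x)$. The parameter space $\Theta$ is the closed unit ball of $\mathbb R^m$, with $m$ fixed. The model is

$$
q_\theta(x)=\exp\psi_\theta(x),\qquad \bar q_\theta=q_\theta/Z_\theta,\qquad Z_\theta=\langle q_\theta\rangle .
$$

We observe independent examples $x_1,\dots,x_n$ from a distribution $p$, with empirical distribution $\tilde p$. The MLE and the parameter that it estimates are

$$
\hat\theta_{\rm MLE}=\operatorname*{argmax}_\theta\langle\tilde p\log\bar q_\theta\rangle,\qquad
\theta^*=\operatorname*{argmax}_\theta\langle p\log\bar q_\theta\rangle .
$$

Our target is $\theta^*$, which is the true parameter when the model is correct.

### 2.1 Localized Estimators

We call a possibly randomized estimator *localized* if its input consists of the examples $x_i$ and the functions $\theta\mapsto\psi_\theta(x_i)$. It may depend on the class of problems under consideration. It receives no other information on the unobserved states, including their number.

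The estimators of [9–11] and the discrete estimators of [12] are localized. For example, the estimator of [12] that tolerates misspecification maximizes

$$
\langle\tilde p\,\psi_\theta\rangle-\log\sum_{x:\ \tilde p(x)>0}q_\theta(x). \tag{2}
$$

### 2.2 Misspecified Models on Growing Spaces

An *instance* is a tuple $(\mathcal X,\psi,\theta_0,p)$, all of which may depend on $n$. Put

$$
\bar q_0=\bar q_{\theta_0},\qquad \lambda_x=n\bar q_0(x),\qquad l_\theta=\log(\bar q_\theta/\bar q_0),
$$

$$
s=\nabla l_{\theta_0},\qquad I=\langle\bar q_0ss^T\rangle,\qquad D(\theta)=-\langle\bar q_0l_\theta\rangle .
$$

Thus $D$ is the KL-divergence and $\nabla^2D(\theta_0)=I$. The class $\mathcal C_n(B,\delta,L)$ consists of the instances satisfying the following conditions.

- **(A1)** The $\theta$-derivatives of $\psi_\theta(x)$ of orders $1,\dots,m+2$ are continuous and bounded by $B$.
- **(A2)** $|\theta_0|\le1-1/B$, and $D(\theta)\ge|\theta-\theta_0|^2/B$ on $\Theta$.
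- **(A3)** $|p(x)/\bar q_0(x)-1|\le\delta$ and $\lambda_x\ge L$ for every $x$.

Throughout, $B$ is fixed, $\delta=\delta_n\to0$, and $L=L_n>0$. The energy $\psi$ itself need not be bounded, and the expected counts may have different orders of magnitude. The letters $c,C$ denote positive constants independent of $n$.

We use the Sobolev space $\mathcal H=H^{m+2}(\Theta)$. It is a Hilbert space, and $\|f\|_{C^2}\le C\|f\|_{\mathcal H}$ by the Sobolev embedding theorem [1]. By (A1), the functions $l_\theta(x)$ and $e^{\pm l_\theta(x)}$ of $\theta$ are bounded in $\mathcal H$ and in $C^3$, uniformly in $x$.

### 2.3 Charlier Polynomials

For $\lambda>0$ and $N\in\{0,1,\dots\}$, define $c_j(N;\lambda)$ by

$$
e^{\lambda z}(1-z)^N=\sum_{j\ge0}c_j(N;\lambda)z^j. \tag{3}
$$

These are rescaled Charlier polynomials, which form a complete orthogonal system for the Poisson distribution with mean $\lambda$ [8]. Write $P_\mu$ and $\mathrm E_\mu$ for the Poisson mass function and expectation with mean $\mu$. From (3),

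$$
\mathrm E_\mu c_j=\frac{(\lambda-\mu)^j}{j!},\qquad
\mathrm E_\lambda c_ic_j=1_{\{i=j\}}\frac{\lambda^j}{j!},\qquad
\sum_jc_j=e^\lambda1_{\{N=0\}}. \tag{4}
$$

Also $c_1=\lambda-N$, and

$$
P_{\lambda(1+u)}(N)=P_\lambda(N)\sum_jc_j(N;\lambda)(-u)^j. \tag{5}
$$

Finally, put

$$
T_k(z)=\sum_{j>k}\frac{z^j}{j!},\qquad w_k(\lambda)=\frac{\lambda}{T_k(\lambda)},
$$

with $T_k(z)=e^z$ for $k<0$. Then $T_k'=T_{k-1}$.

## 3 Proposed Estimator

We modify (2) by weighting the observed states so that they compensate for the unobserved ones. For an order $k\ge1$, define

$$
h_k(N;\lambda)=\frac{\sum_{j>k}c_j(N;\lambda)}{T_k(\lambda)}
=\frac{e^\lambda1_{\{N=0\}}-\sum_{j\le k}c_j(N;\lambda)}{T_k(\lambda)},\qquad g_k=1-h_k. \tag{6}
$$

Since $g_k(0;\lambda)=0$, an unobserved state has weight zero. The Poisson analogue of the estimator in [2] keeps only the term $j=k+1$ in the numerator and denominator of the first expression.

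**Example 1.** For $k=1$ and $N\ge1$, the weight is $g_1(N;\lambda)=(e^\lambda-N)/(e^\lambda-1-\lambda)$.

The weights depend on the unknown expected counts, which we estimate from a vanishing fraction of the data. Put

$$
\varepsilon=\{n\min(1,L)^k\}^{-1/2},\qquad n_0=\lceil\varepsilon^{1/4}n\rceil,\qquad n_1=n-2n_0. \tag{7}
$$

**Step 1.** Let $\check n_x$ and $\check p$ be the counts and the empirical distribution of the first $n_0$ examples. Compute

$$
U(\theta)=\sum_x\frac{\check n_x(\check n_x-1)}{n_0(n_0-1)q_\theta(x)},\qquad
\check\theta=\operatorname*{argmin}_\theta\{\langle\check p\,\psi_\theta\rangle+\log U(\theta)\},
$$

and set $\hat\lambda_x=n_1U(\check\theta)q_{\check\theta}(x)$.

**Step 2.** Draw an independent Poisson number with mean $n_1$, and take that many of the remaining examples. Let $N_x$ and $\hat p$ be their counts and empirical distribution. The proposed estimator is

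$$
\hat\theta=\operatorname*{argmax}_\theta\Big\{\langle\hat p\,\psi_\theta\rangle-\log\sum_{x:\ N_x>0}g_k(N_x;\hat\lambda_x)\,q_\theta(x)\Big\}. \tag{8}
$$

We set $\hat\theta=0$ if too few examples remain or if an objective is not defined on all of $\Theta$. Under the assumptions below, these events have vanishing probability.

The estimator is localized. The recursion $(j+1)c_{j+1}=(j+\lambda-N)c_j-\lambda c_{j-1}$ gives each weight in $O(k)$ arithmetic operations, and each objective has $O(n)$ terms.

## 4 Statistical Properties

### 4.1 The Weights and the Preliminary Estimate

We first show that a relative error $\eta$ in an expected count produces a bias of at most $\eta^{k+1}$.

**Lemma 1.** *Let $|\mu/\lambda-1|\le\eta\le1/2$, $h=h_k(N;\lambda)$ and $A=e^{3\eta(k+1+\lambda)}$. Then $|\mathrm E_\mu h|\le\eta^{k+1}$ and*

$$
\frac1{A\,T_k(\lambda)}\le\operatorname{Var}_\mu h-\frac{\operatorname{Cov}_\mu(N,h)^2}{\mu}\le\operatorname{Var}_\mu h\le\frac A{T_k(\lambda)}. \tag{9}
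$$

*Moreover, $\lambda^3\mathrm E_\mu h^4\le C_k\min(1,\lambda)^{-3k}$, where $C_k$ depends only on $k$.*

*Proof.* Put $d=\lambda-\mu$. By (4) and (6),

$$
b(\mu):=\mathrm E_\mu h=T_k(d)/T_k(\lambda).
$$

The bias bound follows from $|T_k(d)|\le T_k(\eta\lambda)\le\eta^{k+1}T_k(\lambda)$.

By (5), $\mathrm E_\mu[h\,c_j(N;\mu)]=(-\mu)^jb^{(j)}(\mu)/j!$. Parseval's identity therefore gives

$$
\operatorname{Var}_\mu h=\frac1{T_k(\lambda)^2}\sum_{j\ge1}\frac{\mu^j}{j!}T_{k-j}(d)^2,
$$

where the term $j=1$ contributes $\operatorname{Cov}_\mu(N,h)^2/\mu$. The terms of the sum with $j>k$ add up to $e^{2d}T_k(\mu)$. By Taylor's formula, the whole sum is at most

$$
e^{|d|}\sum_{j\ge0}\frac{\mu^j}{j!}T_{k-j}(|d|)=e^{|d|}T_k(\mu+|d|).
$$

For $z>0$ we have

$$
0\le(\log T_k)'(z)\le1+(k+1)/z. \tag{10}
$$

Integrating (10) over $[(1-\eta)\lambda,\lambda]$ and $[\lambda,(1+2\eta)\lambda]$ proves (9).

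For $\lambda\ge1$, the second expression in (6) gives $|h|\le C_k\{1_{\{N=0\}}+e^{-\lambda}(N+\lambda)^k\}$. Hence $\mathrm E_\mu h^4\le C_ke^{-\lambda/2}$. For $\lambda<1$, (3) gives

$$
\Big|\sum_{j>k}c_j\Big|\le\sum_{i=0}^N\binom NiT_{k-i}(\lambda)\le e\,2^N\lambda^{(k+1-N)_+}.
$$

Since $P_\mu(N)\le(2\lambda)^N/N!$, the fourth moment of this sum is at most $C\lambda^{k+1}$. Dividing by $T_k(\lambda)^4\ge\{\lambda^{k+1}/(k+1)!\}^4$ completes the proof. ∎

For fixed $k$, the definitions also give

$$
(k+2+\lambda)\,e^{\lambda/2}\,w_k(\lambda)\le Cn\varepsilon^2\qquad(\lambda\ge L/4). \tag{11}
$$

By (10) and (11), multiplying any $\lambda\ge L/2$ by $1+o(1)$ changes $w_k(\lambda)$ by $o(n\varepsilon^2)$, uniformly in $\lambda$.

The next lemma is a standard perturbation argument.

**Lemma 2.** *Suppose that $\|G\|_{C^3}\le B'$, $G(\theta_0)=0$, $G(\theta)\ge|\theta-\theta_0|^2/B'$ and $|\theta_0|\le1-1/B'$. Let $\|f_i+G\|_{C^2}\le\eta$ for $i=1,2$, where $\eta$ is sufficiently small in terms of $B'$ and $m$. Then $f_i$ has a unique maximizer $\theta_i=\theta_0+O(\eta)$, and*

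$$
\theta_2-\theta_1=\{\nabla^2G(\theta_0)\}^{-1}\nabla(f_2-f_1)(\theta_0)+O(\eta\|f_2-f_1\|_{C^2}).
$$

*Proof.* Every maximizer has $G\le2\eta$, so it lies in the ball of radius $\sqrt{2B'\eta}$ about $\theta_0$. This ball is interior to $\Theta$, and $f_i$ is uniformly strongly concave on it. Hence the maximizer is unique and $|\theta_i-\theta_0|\le C|\nabla f_i(\theta_0)|\le C\eta$. Subtracting the two stationarity equations gives

$$
\nabla(f_2-f_1)(\theta_2)=\{\nabla^2G(\theta_0)+O(\eta)\}(\theta_2-\theta_1).
$$

Replacing $\theta_2$ by $\theta_0$ on the left costs $O(\eta\|f_2-f_1\|_{C^2})$. ∎

In particular, $\ell(\theta)=\langle p\,l_\theta\rangle$ satisfies $\|\ell+D\|_{C^2}=O(\delta)$, so $\theta^*$ is unique for large $n$.

**Lemma 3.** *If $\varepsilon\to0$, then with probability tending to one,*

$$
\max_x\Big|\frac{n_1p(x)}{\hat\lambda_x}-1\Big|\le\delta':=C\delta+\varepsilon^{2/3}. \tag{12}
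$$

*Proof.* The function $\bar U(\theta)=Z_\theta U(\theta)$ is an $\mathcal H$-valued U-statistic with kernel $1_{\{x=x'\}}/\bar q_\theta(x)$. The kernel has second moment at most $C|\mathcal X|\le Cn/L$. Its conditional mean given $x$ is $p(x)/\bar q_\theta(x)$, which is bounded in $\mathcal H$. Therefore

$$
\mathrm E\|\bar U-\mathrm E\bar U\|_{\mathcal H}^2\le C\Big(\frac1{n_0}+\frac n{Ln_0^2}\Big)\le C\varepsilon^{3/2},
\qquad \mathrm E\bar U=\langle\bar q_0e^{-l_\theta}\rangle+O(\delta).
$$

Up to a constant, the objective of Step 1 is $\langle\check p\,l_\theta\rangle+\log\bar U(\theta)$. In $C^2$, it is within $O(\delta)+O_P(\varepsilon^{3/4})$ of

$$
G(\theta)=\log\big\langle\bar q_0\exp\{-(l_\theta-\langle\bar q_0l_\theta\rangle)\}\big\rangle .
$$

Reversing the sign of the exponent gives $D(\theta)$. Since $l_\theta$ is bounded, both $G$ and $D$ are comparable to the variance of $l_\theta$ under $\bar q_0$. Thus $G\ge cD$, and Lemma 2 applies.

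It follows that $\check\theta-\theta_0$ and $\bar U(\check\theta)-1$ are $O(\delta)+O_P(\varepsilon^{3/4})$. Now use $\hat\lambda_x=n_1\bar U(\check\theta)\bar q_{\check\theta}(x)$, (A1) and (A3). ∎

### 4.2 Asymptotic Distribution

Define

$$
\Sigma_n=\frac1n\,I^{-1}\big\langle\bar q_0\{1+w_k(\lambda_x)\}ss^T\big\rangle I^{-1}.
$$

Thus $n\Sigma_n$ is the matrix (1). By (11), $\Sigma_n/\varepsilon^2$ is bounded, so it always converges along subsequences.

**Proposition 1.** *Fix $k\ge1$ and a sequence of instances in $\mathcal C_n(B,\delta,L)$. Assume that $\varepsilon\to0$, $\delta^{k+1}=o(\varepsilon)$ and $\Sigma_n/\varepsilon^2\to\Sigma$. Then the estimator (8) satisfies*

$$
(\hat\theta-\theta^*)/\varepsilon\ \xrightarrow{d}\ \mathcal N(0,\Sigma).
$$

*Proof.* Since $n_0\ge n^{7/8}$, Step 2 has enough examples with probability tending to one. We may therefore extend the data to an infinite independent sequence. Condition on any outcome of Step 1 that satisfies (12). The counts $N_x$ are then independent Poisson variables with means $\mu_x=n_1p(x)$. Both $\mu_x/\lambda_x$ and $\hat\lambda_x/\lambda_x$ tend to one uniformly.

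Write $h_x=h_k(N_x;\hat\lambda_x)$. Since $k\ge1$, we have $\delta'^{\,k+1}=o(\varepsilon)$. Apply Lemma 1 with $\eta=\delta'$, and use (11) together with $A-A^{-1}\le6\delta'(k+1+\hat\lambda_x)A$. Uniformly in $x$, this gives

$$
\mathrm Eh_x=o(\varepsilon),\qquad
\lambda_x\operatorname{Var}h_x=w_k(\lambda_x)+o(n\varepsilon^2),\qquad
\operatorname{Cov}(N_x,h_x)^2=o(n\varepsilon^2). \tag{13}
$$

Up to a constant, the objective in (8) is

$$
\langle\hat p\,l_\theta\rangle-\log(1-\Delta(\theta)),\qquad \Delta(\theta)=\sum_x\bar q_\theta(x)h_x .
$$

By independence,

$$
\mathrm E\|\Delta\|_{\mathcal H}^2\le C\max_x(\mathrm Eh_x)^2+\frac Cn\max_x\lambda_x\operatorname{Var}h_x. \tag{14}
$$

The right side is $O(\varepsilon^2)$. Also $\|\langle(\hat p-p)l_\theta\rangle\|_{\mathcal H}=O_P(n^{-1/2})$. Lemma 2, with $G=D$ and $f_1=\ell$, yields

$$
\hat\theta-\theta^*=I^{-1}\Big\{\langle(\hat p-p)s\rangle+\sum_x\bar q_0(x)s(x)h_x\Big\}+o_P(\varepsilon). \tag{15}
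$$

We have $\langle ps\rangle=O(\delta)$ and $\sum_xN_x=n(1+o_P(1))$. Hence the expression in braces equals

$$
\frac1n\sum_xs(x)\{N_x-\mu_x+\lambda_x(h_x-\mathrm Eh_x)\}+o_P(\varepsilon). \tag{16}
$$

The summands are independent and centered. By (13) and $n\varepsilon^2\ge1$, the covariance of the leading term in (16) is $I\Sigma_nI+o(\varepsilon^2)$.

It remains to check Lyapunov's condition. For states with $\lambda_x>\sqrt n$, the terms involving $h_x$ are negligible by (9). Split each of the corresponding $N_x$ into independent Poisson variables with means at most one. The fourth central moments of these pieces, and of the $N_x$ with $\lambda_x\le\sqrt n$, add up to $O(n^{3/2})=o((n\varepsilon)^4)$. Finally, Lemma 1 gives

$$
(n\varepsilon)^{-4}\sum_x\lambda_x^4\,\mathrm Eh_x^4\le C(n\varepsilon)^{-4}\,n\,(n\varepsilon^2)^3=C\varepsilon^2\to0 .
$$

The normal limit therefore holds along every sequence of outcomes satisfying (12). By Lemma 3, it also holds unconditionally. ∎

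### 4.3 Optimality

We next show that the covariance in Proposition 1 cannot be reduced. A localized estimator does not know the unobserved part of the model, so the neighborhood in the minimax bound includes nearby models as well as nearby distributions.

**Proposition 2.** *In addition to the assumptions of Proposition 1, suppose that $\varepsilon=o(\delta^k)$. For $\eta>0$, let $\mathcal V_n(\eta)$ consist of the instances in $\mathcal C_n(2B,\delta,L/2)$ whose matrices $I$ and $\Sigma_n/\varepsilon^2$ are within $\eta$, in operator norm, of those of the given instance. For a unit vector $v$, put*

$$
R_n(M)=\inf_{\bar\theta\ \mathrm{localized}}\ \sup_{\mathcal V_n(\eta)}\ \mathrm E\min\Big\{\frac{(v^T(\bar\theta-\theta^*))^2}{\varepsilon^2},\,M\Big\}.
$$

*Then*

$$
v^T\Sigma v\le\lim_{M\to\infty}\liminf_{n\to\infty}R_n(M)\le\lim_{M\to\infty}\limsup_{n\to\infty}R_n(M)\le v^T\Sigma v+\eta .
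$$

The proof uses a random instance, which will be needed again in Sect. 4.4. For this construction, $\varepsilon$ may be any sequence with $n^{-1/2}\le\varepsilon\to0$.

Start from a model satisfying (A1) and (A2). Choose a set of *light* states, on which $\bar q_0(x)\le C\varepsilon^2$, and call the other states *heavy*. For each $x$, choose a finitely supported nonnegative measure $\chi_x$ on $[-\delta/4,\delta/4]$ such that

$$
|\chi_x(\mathbb R)-1|+\Big|\int u\,d\chi_x\Big|\le C\varepsilon. \tag{17}
$$

For heavy $x$, we require $\chi_x$ to be a unit point mass.

Replace each light $x$ by one state for each point of a Poisson process with intensity $\chi_x$, independently over $x$. Keep each heavy $x$ as a single state, located at the atom of $\chi_x$. Every new state $y$ has a type $x(y)$ and a location $u_y$. Set

$$
\psi_\theta(y)=\psi_\theta(x(y)),\qquad p(y)\propto\bar q_0(x(y))(1+u_y).
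$$

Label the new states independently and uniformly from a finite set, chosen so large that the labels are distinct with probability tending to one. Primes denote quantities of the new model. In particular,

$$
\bar q_0'(y)=\bar q_0(x(y))/W,\qquad W=\sum_y\bar q_0(x(y)).
$$

Put $\lambda_x^+=(1+\sqrt\varepsilon)\lambda_x$, and give each $y$ an independent Poisson count with mean $\lambda^+_{x(y)}(1+u_y)$. Let $\Phi$ consist of the counts of the heavy states and the numbers $\Phi_{x,j}$ of states with light type $x$ and count $j\ge1$. The entries of $\Phi$ are independent Poisson variables, and

$$
\mathrm E\,\Phi_{x,j}=\int P_{\lambda_x^+(1+u)}(j)\,d\chi_x(u). \tag{18}
$$

**Lemma 4.** *With probability tending to one, the new instance satisfies (A1) and (A2) with the constant $2B$, and $|p/\bar q_0'-1|\le\delta$. Moreover, $W=1+O_P(\varepsilon)$, $I'=I+o_P(1)$, and its target satisfies*

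$$
\theta^*-\theta_0=I^{-1}\sum_x\bar q_0(x)s(x)\int u\,d\chi_x+o_P(\varepsilon). \tag{19}
$$

*Outside an event of vanishing probability, the input of a localized estimator for this instance can be generated from $\Phi$ by a procedure that does not depend on $(\chi_x)$.*

*Proof.* Let $f$ be uniformly bounded with values in a Hilbert space. The sum of $\bar q_0(x)^2$ over the light states is $O(\varepsilon^2)$. Computing means and variances and using (17), we obtain

$$
\begin{aligned}
\sum_y\bar q_0(x(y))f(x(y))&=\langle\bar q_0f\rangle+O_P(\varepsilon),\\
\sum_y\bar q_0(x(y))\,u_y\,f(x(y))&=\sum_x\bar q_0(x)f(x)\int u\,d\chi_x+O_P(\delta\varepsilon).
\end{aligned}\tag{20}
$$

Apply the first line with $f=1$, $l_\theta$ and $e^{l_\theta}$. This gives $W=1+O_P(\varepsilon)$ and $\|D'-D\|_{C^2}=o_P(1)$. Both divergences and their gradients vanish at $\theta_0$, so (A2) holds with $2B$, and $I'=I+o_P(1)$. Condition (A1) is inherited.

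Let $\bar u=\sum_y\bar q_0'(y)u_y$. Then $p(y)/\bar q'_0(y)=(1+u_y)/(1+\bar u)$, which lies within $\delta$ of one. By (20), $\bar u=O_P(\varepsilon)$. Furthermore,

$$
\ell'(\theta)+D'(\theta)=\frac{\sum_y\bar q_0(x(y))(u_y-\bar u)\,l_\theta(x(y))}{W(1+\bar u)}.
$$

By (20), this function is $O_P(\varepsilon)$ in $C^2$, and its gradient at $\theta_0$ is $\sum_x\bar q_0(x)s(x)\int u\,d\chi_x+o_P(\varepsilon)$. Lemma 2 proves (19).

Given $\Phi$, draw labels for the states with positive counts. List each such state as often as its count, in uniformly random order. Conditionally on the instance and on its length, the list is an independent sample from $p$. Given the instance, the length is Poisson with mean

$$
(1+\sqrt\varepsilon)\,nW(1+\bar u)=n\{1+\sqrt\varepsilon+O_P(\varepsilon)\}.
$$

It is therefore at least $n$ with probability tending to one. Keep the first $n$ entries, whose types determine their functions $\psi_\theta$. ∎

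We build the measures $\chi_x$ by interpolation. Let $\nu_0$ be the uniform distribution on the nodes $u_i=-\delta/4+i\delta/(2k)$, $0\le i\le k$. Let $\nu_1,\nu_2$ be the signed measures on these nodes such that

$$
\int f\,d\nu_1=f'(0),\qquad\int f\,d\nu_2=f(-1)
$$

for every polynomial $f$ of degree at most $k$. The location $u=-1$ corresponds to a state that is never observed. Lagrange's formula bounds the total variation norms by

$$
\|\nu_1\|\le\frac{C_k}\delta,\qquad
\|\nu_2\|\le\Big(\frac{4k}\delta\Big)^k\sum_{i=0}^k\frac1{i!(k-i)!}\le\Big(\frac{8e}\delta\Big)^k. \tag{21}
$$

Since $\nu_0$ has mean zero, Jensen's inequality applied to $(1+u)^j$ gives

$$
\int P_{\lambda(1+u)}(j)\,d\nu_0\ge e^{-\lambda\delta}P_\lambda(j). \tag{22}
$$

*Proof of Proposition 2.* For the upper bound, take any sequence of instances from $\mathcal V_n(\eta)$. Apply Proposition 1, with $L/2$ in place of $L$, along subsequences on which the normalized covariance converges. The loss is bounded and continuous, so the bound follows.

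For the lower bound, fix $\Lambda,H>0$ and call $x$ light if $\lambda_x^+\le\Lambda$. Put $a_x=v^TI^{-1}s(x)$. Let $w_x=w_k(\lambda_x^+)$ for light $x$, and $w_x=0$ for heavy $x$. For $z\in[-H,H]$, put $t=z/(n\varepsilon)$ and

$$
\chi_x=\begin{cases}\nu_0+ta_x(\nu_1-w_x\nu_2)&x\text{ light},\\ \text{the unit mass at }ta_x&x\text{ heavy}.\end{cases}
$$

By (11), $|ta_x|(1+w_x)\le C\varepsilon$, so (17) holds. By (21) and $\varepsilon=o(\delta^k)$, we have $\chi_x=(1+o(1))\nu_0$ uniformly over the light states and nodes. Also $|ta_x|\le\delta/4$ for large $n$. Hence Lemma 4 applies, uniformly in $z$.

The new scores satisfy $s'(y)=s(x(y))+o_P(1)$ uniformly, and $\lambda'_y=\lambda_{x(y)}/W$. By (20) and the observation after (11), $(\Sigma'_n-\Sigma_n)/\varepsilon^2\to0$ in probability. The new instance thus belongs to $\mathcal V_n(\eta)$ with probability tending to one.

Since $\int u\,d\chi_x=ta_x(1+w_x)$, (19) becomes

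$$
\frac{v^T(\theta^*-\theta_0)}\varepsilon=z\sigma_n^2+o_P(1),\qquad
\sigma_n^2=\frac1{n\varepsilon^2}\sum_x\bar q_0(x)a_x^2(1+w_x). \tag{23}
$$

The sequence $\sigma_n^2$ is bounded. Because $w_k$ is decreasing,

$$
\liminf_n\sigma_n^2\ge v^T\Sigma v-Cw_k(\Lambda), \tag{24}
$$

where $C$ does not depend on $\Lambda$.

We now bound the Fisher information of $\Phi$. Fix a light $x$ and write $\lambda=\lambda_x^+$. For $j\ge1$, (5) and (6) show that the $t$-derivative of (18) is

$$
a_xP_\lambda(j)\{j-\lambda+\lambda h_k(j;\lambda)+r(j)\},\qquad
r=\sum_{i>k}c_i\int(-u)^i\,d(\nu_1-w_x\nu_2).
$$

By (4), $\mathrm E_\lambda(N-\lambda+\lambda h_k)^2=\lambda(1+w_x)$. By (4) and (21),

$$
\mathrm E_\lambda r^2\le C\delta^2(1+w_x)^2T_k(\lambda)\le C\delta^2\lambda(1+w_x).
$$

The last step uses $(1+w_x)T_k(\lambda)=T_k(\lambda)+\lambda\le C\lambda$ for $\lambda\le\Lambda$. By (22), the mean (18) is at least $(1-o(1))P_\lambda(j)$, uniformly in $j$.

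A Poisson variable with mean $\mu(t)$ has information $\mu'(t)^2/\mu(t)$. The light type $x$ therefore contributes at most $(1+o(1))a_x^2\lambda_x(1+w_x)$ to the information about $t$. The same bound holds for a heavy state, whose mean is $\lambda_x^+(1+ta_x)$. Summing over $x$, the information $J(z)$ about $z$ is at most $\sigma_n^2+o(1)$.

Give $z$ the prior density $H^{-1}\cos^2(\pi z/(2H))$. The van Trees inequality [3] states that every estimator $\bar z$ based on $\Phi$ satisfies

$$
\mathrm E(\bar z-z)^2\ge\{\mathrm EJ(z)+\pi^2/H^2\}^{-1}.
$$

Consider any subsequence on which $\sigma_n^2\to\sigma^2>0$. Given a localized $\bar\theta$, run it on the input generated in Lemma 4. Let $\bar z$ be the projection of $v^T(\bar\theta-\theta_0)/(\varepsilon\sigma^2)$ onto $[-H,H]$, and put $\bar z=0$ if the generation fails. The exceptional events contribute $o(1)$ to the risk, since $|\bar z-z|\le2H$. By (23), for $M\ge4H^2\sigma^4$,

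$$
R_n(M)\ge\frac{\sigma^4}{\sigma^2+\pi^2/H^2}-o(1).
$$

This bound is trivial if $\sigma=0$. Let $M$, then $H$, then $\Lambda$ tend to infinity, and use (24). ∎

If $L$ is bounded away from zero, then $\varepsilon\asymp n^{-1/2}$. The conditions $\delta^{k+1}\ll\varepsilon\ll\delta^k$ then become $n^{-1/(2k)}\ll\delta\ll n^{-1/(2k+2)}$, which proves the claim (1).

### 4.4 The Largest Model Error Compatible with Efficiency

We finally allow the order to grow. Put

$$
\kappa=\frac{\log n}{2\log(1/\delta)},\qquad\text{so that}\qquad\delta^\kappa=n^{-1/2},
$$

with $\kappa=0$ when $\delta=0$. For $\beta\in(0,e)$, let $\hat\theta_\beta$ be the estimator of Sect. 3 with $\varepsilon=n^{-1/2}$ and the state-dependent order $k_x=\max\{1,\lfloor\beta\hat\lambda_x\rfloor-1\}$. This estimator uses neither $\delta$ nor $L$.

**Proposition 3.** *Let $\delta\to0$.*

*(i) If $L\to\infty$ and $\liminf L/\kappa>1/\beta$, then for every sequence of instances in $\mathcal C_n(B,\delta,L)$,*

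$$
\sqrt n(\hat\theta_\beta-\hat\theta_{\rm MLE})\xrightarrow{P}0,\qquad
\sqrt n\,I^{1/2}(\hat\theta_\beta-\theta^*)\xrightarrow{d}\mathcal N(0,\mathrm{Id}).
$$

*Such a $\beta$ exists whenever $\liminf L/\kappa>1/e$.*

*(ii) If $\kappa\to\infty$ and $\limsup L/\kappa<1/e$, then even the rate $n^{-1/2}$ is unattainable. Precisely, for $m=1$, $B\ge6$ and every $M>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\bar\theta\ \mathrm{localized}}\ \sup_{\mathcal C_n(B,\delta,L)}\Pr\{\sqrt n\,|\bar\theta-\theta^*|>M\}\ge\frac12 .
$$

*Proof.* (i) Condition on (12), where now $\delta'=C\delta+n^{-1/3}$. We have $\hat\lambda_x\ge(1-o(1))L$ and

$$
\log(1/\delta')\ge(1-o(1))\min\{\log(1/\delta),\tfrac13\log n\}.
$$

By Lemma 1 and the assumptions on $L$, uniformly in $x$,

$$
|\mathrm Eh_x|\le\delta'^{\,\beta\hat\lambda_x-1}=o(n^{-1/2}).
$$

For large $n$, put $j=k_x+1=\lfloor\beta\hat\lambda_x\rfloor$. Stirling's inequality gives

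$$
T_{k_x}(\hat\lambda_x)\ge\frac{\hat\lambda_x^j}{j!}\ge\frac{(e/\beta)^j}{e\sqrt j}\ge e^{c\hat\lambda_x}.
$$

The factor $A$ in (9) is $e^{o(\hat\lambda_x)}$, so $\max_x\lambda_x\operatorname{Var}h_x\to0$. By (14), $\|\Delta\|_{\mathcal H}=o_P(n^{-1/2})$. The expansion (15) becomes

$$
\hat\theta_\beta-\theta^*=I^{-1}\langle(\hat p-p)s\rangle+o_P(n^{-1/2}).
$$

Lemma 2 gives the same expansion for the MLE, with $\tilde p$ in place of $\hat p$. Step 2 uses all but $o_P(n)$ examples, so $\langle(\hat p-\tilde p)s\rangle=o_P(n^{-1/2})$. Finally, $s$ is bounded and has covariance $I+O(\delta)$ under $p$. The central limit theorem completes the proof of (i).

(ii) Choose constants $b,b'$ with $e\limsup L/\kappa<b<b'<1$. Take an even number $K$ of states with $n/K\sim b\kappa/e$. Let $\psi_\theta(x)=\theta s(x)$, where $s=1$ on half of the states and $s=-1$ on the others. With $\theta_0=0$, we have $I=1$ and $D(\theta)=\log\cosh\theta$. Conditions (A1) and (A2) hold with the constant $3$.

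Put $k=\lfloor b'\kappa\rfloor$ and $\varepsilon=\sqrt{k/n}$. Note that $k\to\infty$ and $k=o(\log n)$. Declare all states light, and take

$$
\chi_x=\nu_0-t\,s(x)\,\nu_2,\qquad t\in\{-\varepsilon,0,\varepsilon\}.
$$

These measures are nonnegative for large $n$, since (21) gives

$$
\varepsilon(k+1)\|\nu_2\|\le n^{-(1-b')/2+o(1)}.
$$

By Lemma 4, the random instance belongs to $\mathcal C_n(6,\delta,L)$ with probability tending to one, and $\theta^*=t+o_P(\varepsilon)$.

To obtain the sharp constant, we bound the interpolation error more carefully. For $i>k$, the remainder formula expresses $(-1)^i-\int u^i\,d\nu_2$ as $\prod_{r=0}^k(-1-u_r)$ times a divided difference of $u^i$. That divided difference is the complete homogeneous symmetric polynomial of degree $i-k-1$ in $-1,u_0,\dots,u_k$. Its absolute value is at most $\prod_r(1-|u_r|)^{-1}$. Consequently,

$$
\Big|\int(-u)^i\,d\nu_2-1\Big|\le\prod_{r=0}^k\frac{1+|u_r|}{1-|u_r|}\le e^{(k+1)\delta}. \tag{25}
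$$

Let $\lambda=(1+\sqrt\varepsilon)n/K$. For $j\ge1$, we have $\sum_ic_i(j;\lambda)=0$ by (4). Hence (5) gives

$$
\int P_{\lambda(1+u)}(j)\,d\nu_2=P_\lambda(j)\sum_{i>k}c_i(j;\lambda)\Big\{\int(-u)^i\,d\nu_2-1\Big\}.
$$

The KL-divergence of a Poisson law with mean $\mu$ relative to one with mean $\mu_0$ is at most $(\mu-\mu_0)^2/\mu_0$. By (4), (22) and (25), the divergence of the law of $\Phi$ at $t=\pm\varepsilon$ relative to its law at $t=0$ is therefore at most

$$
K\varepsilon^2\,e^{\lambda\delta+2(k+1)\delta}\,T_k(\lambda).
$$

Here $K\varepsilon^2=O(1)$, and the exponential factor is $e^{o(k)}$. Since $\lambda\le k$,

$$
T_k(\lambda)\le(\lambda/k)^kT_k(k)\le(e\lambda/k)^k=(b/b'+o(1))^k.
$$

The divergence thus tends to zero. By Pinsker's inequality, so does the total variation distance between the laws at $t=\varepsilon$ and $t=-\varepsilon$.

Under one of these two laws, $\bar\theta$ fails to have the sign of $t$ with probability at least $1/2-o(1)$. On that event its error exceeds $\varepsilon/2$, apart from an event of vanishing probability. Since $\sqrt n\,\varepsilon=\sqrt k\to\infty$, the claim follows. ∎

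For $1\ll L\ll\log n$, the boundary $\kappa=eL$ corresponds to the model error $\delta=n^{-1/(2eL)}$.

## 5 Numerical Illustration

Suppose that all $K$ states have the same expected count $\lambda=n/K$. By (1), the optimal efficiency relative to the MLE is $1/(1+w_k(\lambda))$. The table evaluates this formula for $\delta=n^{-a}$.

| Range of $a$ | Order $k$ | $\lambda=1$ | $\lambda=2$ | $\lambda=5$ |
|---|---|---|---|---|
| $(1/4,1/2)$ | 1 | 0.418 | 0.687 | 0.966 |
| $(1/6,1/4)$ | 2 | 0.179 | 0.544 | 0.963 |
| $(1/8,1/6)$ | 3 | 0.049 | 0.345 | 0.956 |
| $(1/10,1/8)$ | 4 | 0.010 | 0.163 | 0.943 |

When $K\gg n$, the covariance becomes $\Sigma_n\sim(k+1)!\,K^kn^{-k-1}I^{-1}$. For example, $K\sim n^{5/4}$ and $\delta=n^{-1/10}$ satisfy the conditions of Propositions 1 and 2 with $k=2$. Almost all states are then unobserved, and the optimal covariance is asymptotic to $6n^{-1/2}I^{-1}$.

We also compare with the unweighted estimator (2). Take the two-type model from the proof of Proposition 3(ii), with $p=\bar q_{1/2}$. The expected counts are $L$ for $s=-1$ and $eL$ for $s=1$. The estimator (2) differs from the MLE by $-\frac12\log(S_+/S_-)$, where $S_\pm$ are the numbers of distinct observed states of each type.

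Suppose that $1\le L\le c\log n$ with $c<1/2$. The expected unobserved fractions are $(1+o(1))e^{-L}$ and $(1+o(1))e^{-eL}$. The indicators of being unobserved are negatively correlated, so Chebyshev's inequality shows that the difference has order $e^{-L}\gg n^{-1/2}$. Thus (2) needs about $\frac12\log n$ observations per state even for a correct model. In contrast, $\hat\theta_\beta$ is efficient for every $L\to\infty$ when $\delta=n^{-a}$ with any fixed $a>0$.

## 6 Conclusion

We extended the efficiency theory of empirical localization to growing sample spaces and slightly misspecified models. For $\delta^{k+1}\ll\varepsilon\ll\delta^k$, the Charlier weights of order $k$ attain the exact local minimax variance among all localized estimators. A state-dependent order attains the efficiency of the MLE up to a model error with a sharp exponent. The results assume finite sample spaces, a fixed parameter dimension and bounded derivatives of the energy. We have not determined the exact bound outside the stated ranges, in particular at the transitions $\delta^k\asymp\varepsilon$.
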